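# Model-free width bounds from the local covariance spectrum: a sharp law for $m\neq1$, filament bounds, and a finite-sample certificate

Claude

*Autonomous unpublished manuscript*

## Abstract

The scale-resolved local dimension of Mwanza Lubukayi and Kabanga Ntolo counts the large eigenvalues of a Gaussian-weighted covariance. Guarantees for such counts usually start from a model of the structure to be found. We go in the opposite direction, for an arbitrary finite measure on $\mathbb R^d$, atomic or not, at a single scale $\sigma$. Let $U$ be a superlevel set of the smoothed intensity, and $h$ the logarithm of the ratio of peak to level. Suppose that at every point of $U$ at most $m$ normalized eigenvalues exceed a threshold $\theta<1$.

First, a width law: if $m\ne1$, then $U$ can be moved continuously into an $m$-dimensional polyhedron, with displacement at most $R=\sigma\sqrt{2h/(1-\theta)}$ plus an arbitrarily small error. This bound contains neither $d$ nor $m$, and a Gaussian profile attains it for every $m<d$. Second, for filaments ($m=1$) the same holds with $8(d+1)^{7/2}R$ in place of $R$. Third, for every $m$ and $h\ge1$, it is enough to know the count at the approximate fixed points of the mean shift in $U$. The displacement is then at most $C(m,\theta)\sigma h^{3/2}$, in every ambient dimension. The bounds pass from an i.i.d. sample to the population through a closed-form, distribution-free correction of the level.

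**Keywords:** spatial point processes; intrinsic dimension; Alexandrov width; mean shift; Morse theory; distribution-free inference.

---

## 1 Introduction

### 1.1 The model bottleneck

Mwanza Lubukayi and Kabanga Ntolo [23] label a location as cluster, filament or wall by counting the normalized local covariance eigenvalues above $1/2$. They justify the count for a flat structure with Gaussian profile on a constant background. Their theory leaves out curvature, boundaries, junctions and varying backgrounds, and their sequel [18] concerns testing rather than classification.

The theory of multiscale SVD [21], of density ridges [12, 28] and of dimension estimators built on diffusion models [19] has the same logical form: a manifold is assumed, and the estimator is shown to find it. A related count of Hessian eigenvalues is used in high dimension in [26].

A user has the labels and no model, and so needs the reverse implication. If no label in a region exceeds $m$, is the region close to something $m$-dimensional, and how close? Manifold reconstruction theorems answer such questions from stronger input, namely two-sided closeness to a plane in every small ball [9, 5]. The test of [10] searches over manifolds of bounded reach and volume. A count above a threshold supplies neither closeness to a plane nor a spectral gap.

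### 1.2 This paper

We prove the reverse implication. Closeness is measured by the Alexandrov width $a_m$, the least displacement needed to move a set continuously into an $m$-dimensional polyhedron. Polyhedra may branch and end, so junctions and boundaries need no separate treatment. Widths are also known to control persistent homology [3].

Several ingredients are classical. A function with many directions of concavity has superlevel sets of low *homotopy* dimension, by the argument of Andreotti and Frankel [1]; see also Sha [29]. This gives no metric conclusion, since a large ball is contractible. Upper bounds on width are known from volume and Hausdorff content [17, 20, 27, 24] and, following Gromov's program [16], from scalar curvature, with a constant depending on the dimension [25]. Small local widths do not in general give a small global width [2].

Our passage from local to global loses no constant. It uses the cubical Blakers–Massey theorem [8, 13], in the manner of multiple disjunction arguments [14]. The mean shift argument borrows the squeezing property of inertial manifold theory [11] and uses Nabutovsky's theorem [24].

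To our knowledge the following results are new. They concern a finite measure, the untruncated Gaussian kernel, and a superlevel set $U$ of the smoothed intensity. The radius $R$ is defined in (3).

1. **Width law** (Theorem 3.1). If no label on $U$ exceeds $m$, and $m\neq1$, then $a_m(U)\le R$. A Gaussian profile gives equality when $m<d$. Corollary 3.5 is a local version for mixed labels.
2. **Filaments** (Theorem 4.1). If no label on $U$ exceeds $1$, then $a_1(U)\le8(d+1)^{7/2}R$. For fixed $d\ge2$ this is the optimal order.
3. **Labels at approximate fixed points** (Theorem 5.1). For every $m$, including $m=1$, a larger bound that is still independent of $d$ holds when $h\ge1$. It needs the labels only where the mean shift is small.
4. **Finite-sample certificate** (Proposition 6.2). A bound obtained from an i.i.d. sample holds, with prescribed confidence, for a slightly higher level set of the population.

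## 2 The moment field and the width of a set

### 2.1 Classical identities

Let $\lambda$ be a nonzero finite measure on $\mathbb R^d$. Fix $\sigma>0$ and set

$$K_\sigma(u)=e^{-|u|^2/2\sigma^2},\qquad L=K_\sigma*\lambda,\qquad f=\log(L/L_{\max}),$$

where $L_{\max}=\max L$. The function $f$ is smooth and nonpositive, and tends to $-\infty$ at infinity. Write $\mu(x)$ and $\Sigma(x)$ for the mean and covariance of the probability measure $K_\sigma(x-y)\lambda(dy)/L(x)$. Put $S=\Sigma/\sigma^2$ and $V=\operatorname{tr}\Sigma$.

**Proposition 2.1 (Tweedie–Miyasawa identities; see [7, 23]).**

$$\mu(x)-x=\sigma^2\nabla f(x),\qquad S(x)=D\mu(x)=I+\sigma^2\nabla^2f(x)\succeq0.\tag{1}$$

For a threshold $\theta\in[0,1)$, the *label* of $x$ is

$$m_\theta(x)=\#\{\text{eigenvalues of }S(x)\text{ greater than }\theta\}.\tag{2}$$

The choice in [23] is $\theta=1/2$. For a level $0<c<L_{\max}$, define

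$$U=\{L\ge c\},\qquad h=\log\frac{L_{\max}}c,\qquad R=\sigma\sqrt{\frac{2h}{1-\theta}}.\tag{3}$$

### 2.2 Alexandrov width

**Definition 2.2.** For a compact set $A\subset\mathbb R^d$,

$$a_m(A)=\inf_\Xi\ \sup_{x\in A}|\Xi(x)-x|,$$

where $\Xi$ ranges over continuous maps from $A$ into compact polyhedra of dimension at most $m$ in $\mathbb R^d$.

The width increases with $A$. A small $a_0$ means that $A$ splits into small separated clusters, and a small $a_1$ means that $A$ follows a graph. Continuity is essential, because every compact set is close to a finite set.

**Lemma 2.3 (Two standard facts).**

1. If $A$ contains an $(m+1)$-dimensional ball of radius $\rho$, then $a_m(A)\ge\rho$.
2. If $A$ has zero $(m+1)$-dimensional Hausdorff measure, then $a_m(A)=0$.

**Proof.** For the first fact, restrict $\Xi$ to the ball and project orthogonally onto its plane. If the displacement is less than $\rho$, Brouwer's theorem shows that the image contains a neighborhood of the center. The projection of an $m$-dimensional polyhedron contains no such neighborhood.

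For the second, take a fine cubical grid. In each cell of dimension $j=d,\dots,m+1$ in turn, project radially onto the boundary from an interior point outside the current image. These maps are Lipschitz on that compact image, so its measure stays zero. Each point remains in its original cube and ends in the $m$-skeleton. ∎

## 3 A closed-form width law

**Theorem 3.1 (Width law).** Let $m\ne1$, and suppose that $m_\theta(x)\le m$ for all $x\in U$. For every $\varepsilon>0$ there is a continuous map $\Xi$ from $U$ into a compact polyhedron of dimension at most $m$ such that

$$|\Xi(x)-x|^2\le\frac{2\sigma^2}{1-\theta}\log\frac{L_{\max}}{L(x)}+\varepsilon\qquad(x\in U).\tag{4}$$

In particular, $a_m(U)\le R$.

At the threshold $1/2$ the bound is $2\sigma\sqrt h$. The theorem follows from a statement about general smooth functions. Consider the following condition.

> **(C)** The function $f:\mathbb R^d\to(-\infty,0]$ is smooth and tends to $-\infty$ at infinity, and $h,\kappa>0$. At each point of $U=\{f\ge-h\}$, at most $m$ eigenvalues of $\nabla^2f$ exceed $-\kappa$.

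Under (C) we write $R=\sqrt{2h/\kappa}$. By (1), the hypothesis on the labels in Theorem 3.1 is (C) with $\kappa=(1-\theta)/\sigma^2$, and the two definitions of $R$ agree.

**Theorem 3.2 (General form).** Assume (C) with $m\neq1$. For every $\varepsilon>0$ there is a continuous map $\Xi$ from $U$ into a compact polyhedron of dimension at most $m$ with

$$|\Xi(x)-x|^2\le-2f(x)/\kappa+\varepsilon.$$

Appendix A contains the proof. We start from the identity map and delete the top simplices of the target one at a time. A point $x$ may be sent to $p$ only if $f(x)+\kappa|x-p|^2/2$ is essentially nonpositive. These constraints are convex in $p$. As functions of $x$ they all have the same Hessian, so any number of them can be combined without raising the Morse index above $m$. The Blakers–Massey theorem then shows that a deletion can respect all the constraints at once.

**Proposition 3.3 (The Gaussian profile is extremal).** For all $0\le m<d$, $\sigma,h>0$ and $\theta\in[0,1)$, there is a measure with $m_\theta\le m$ everywhere and $a_m(U)\ge R$. At threshold $\theta=1$, no bound in terms of $\sigma,h,m,d$ is possible.

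**Proof.** Let $\lambda$ be the centered Gaussian measure of covariance $w^2I$ on $\mathbb R^{m+1}\subset\mathbb R^d$, where $w^2/(w^2+\sigma^2)=\theta$. At every point, $S$ has the eigenvalue $\theta$ on this subspace and $0$ on its complement. On the subspace, $f(x)=-(1-\theta)|x|^2/2\sigma^2$. Thus $U$ contains an $(m+1)$-ball of radius $R$, and Lemma 2.3 applies. As $w\to\infty$, the eigenvalues stay below $1$ and the radius diverges. ∎

This is the profile used in the model of [23]. For $m\ne1$ it is therefore a worst case among all finite measures.

**Corollary 3.4 (The trace suffices).** If $m\ne1$ and $V\le(m+1)\theta\sigma^2$ on $U$, then $a_m(U)\le R$. This is sharp for $m<d$.

**Proof.** If $m+1$ eigenvalues exceeded $\theta$, the trace bound would fail. The example above has $V=(m+1)\theta\sigma^2$. ∎

Real maps carry several labels. The next statement requires nothing of the labels far from the set considered.

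**Corollary 3.5 (Mixed labels).** Let $m\neq1$ and $B=\{x\in U:m_\theta(x)>m\}$. Every compact $A\subset U$ with $\operatorname{dist}(A,B)>\sqrt2R$ satisfies $a_m(A)\le\sqrt2R$.

**Proof.** We may assume $B\ne\emptyset$. Choose $\sqrt2R<D<\operatorname{dist}(A,B)$ and set

$$q_0=\tfrac\kappa4\min\{\operatorname{dist}(\cdot,B)^2-D^2,\ 0\}.$$

The function $q_0-\kappa|x|^2/4$ is concave. Also, $q_0$ vanishes near $A$ and equals $-\kappa D^2/4<-h$ on $B$. A fine mollification $q$ therefore satisfies $q\le0$, $\nabla^2q\preceq\frac\kappa2I$, $q=0$ on $A$, and $q<-h$ on $B$. Hence

$$A\subset\{f+q\ge-h\}\subset U\setminus B.$$

So $f+q$ satisfies (C) with $\kappa/2$ in place of $\kappa$, and Theorem 3.2 applies. ∎

## 4 Filaments

The deletion argument works for simplices of dimension at least three. For $m=1$ we use a different construction, which costs a constant.

**Theorem 4.1 (Filaments in fixed dimension).** Under (C) with $m=1$, and in particular if $m_\theta\le1$ on $U$,

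$$a_1(U)\le8(d+1)^{7/2}R.\tag{5}$$

The proof is in Appendix B. By Proposition 3.3, the dependence on $\sigma$, $h$ and $\theta$ is optimal for $d\ge2$. The proof of Corollary 3.5 also applies to $m=1$, with the same extra factor in its conclusion.

## 5 Labels at approximate fixed points of the mean shift

The next theorem removes the dependence on $d$ for filaments. It also needs far fewer labels. Below, $c_0$ and $C$ denote suitable absolute constants.

**Theorem 5.1 (Mean shift bound).** Let $m\ge0$, $h\ge1$, and

$$0<r\le\frac{c_0(1-\theta)}{(m+1)\sqrt h},\qquad k=\Big\lceil C\,\frac{m+1}{1-\theta}\log\frac{m+2}{1-\theta}\Big\rceil.$$

Suppose that $m_\theta(x)\le m$ at every $x\in U$ with $|\mu(x)-x|\le r\sigma$. Then

$$a_m(U)\le40\,\sigma kh/r.\tag{6}$$

For the largest permitted $r$, the right-hand side is at most an absolute constant times

$$\sigma\,\frac{(m+1)^2}{(1-\theta)^2}\,\log\Big(\frac{m+2}{1-\theta}\Big)\,h^{3/2}.$$

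Appendix C gives the proof. The map alternates $k$ mean shift steps with a very small correction. In each round, a point either gains a definite amount of log-intensity or lands in an $m$-dimensional polyhedron. The total gain is at most $h$, so every point eventually lands.

## 6 Atomic measures and finite samples

A finite set has width zero. For a point pattern, the relevant object is its neighborhood at the scale of observation.

**Corollary 6.1 (Point patterns).** Let $\lambda$ be the empirical measure of $x_1,\dots,x_n$, let $t>0$, and take $c=e^{-t^2/2}/n$. If $m\ne1$ and $m_{1/2}\le m$ on $U$, then

$$a_m\Big(\bigcup_i\overline B(x_i,t\sigma)\Big)\le\sigma\sqrt{4\log n+2t^2}.$$

**Proof.** The balls lie in $U$, and $L_{\max}\le1$. Apply Theorem 3.1. ∎

**Proposition 6.2 (Transfer to another measure).** Let $\lambda,\lambda'$ be probability measures and $L'=K_\sigma*\lambda'$. In each of the following cases, every upper bound on $a_m(\{L\ge c\})$ also bounds $a_m(\{L'\ge c+\eta\})$, simultaneously for all $c$ and $m$.

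1. Deterministically, with $\eta=W_1(\lambda,\lambda')/(\sigma\sqrt e)$.
2. With probability at least $1-\alpha$, if $\sigma$ is fixed in advance, $\lambda$ is the empirical measure of $n$ independent draws from $\lambda'$, and

$$\eta=\frac{1+\sqrt{\log(1/\alpha)}}{\sqrt n}.\tag{7}$$

**Proof.** It suffices to show $\sup|L-L'|\le\eta$, since the level sets are then nested. In the first case, $K_\sigma$ has Lipschitz constant $1/(\sigma\sqrt e)$.

The second case is the usual kernel mean argument [15]. The supremum is at most the norm of $L-L'$ in the reproducing kernel Hilbert space of $K_\sigma$. This norm has mean at most $n^{-1/2}$, and changing one observation changes it by at most $\sqrt2/n$. By McDiarmid's inequality, it exceeds its mean by $t$ with probability at most $e^{-nt^2}$. ∎

For example, fix $m\neq1$ and $0<c<1$. Whenever the empirical labels $m_{1/2}$ are at most $m$ on $\{L\ge c\}$, assert that

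$$a_m(\{L'\ge c+\eta\})\le2\sigma\sqrt{\log(1/c)}.$$

The probability of making a false assertion is at most $\alpha$, for every population and every $d$. No simulation is involved.

## 7 Limitations

The labels are required on the whole level set, or on its approximate fixed points. Labels at the sample points alone are not covered, and we give no efficient procedure for checking the hypothesis in high dimension. We do not treat truncated kernels or leave-one-out moments. The correction (7) is useful only when the population peak exceeds $c+\eta$.

The certificate is one-sided. An isotropic Gaussian with $w$ slightly above $\sigma$ has $m_{1/2}=d$ everywhere, although its widths are barely larger than $2\sigma\sqrt h$. The target polyhedron need not be a manifold, and we do not bound its complexity or the Lipschitz constant of the map.

For $m=1$ we have not proved the sharp constant. Bound (5) has the optimal order in $h$ but depends on $d$. Bound (6) is independent of $d$ but has a larger power of $h$.

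## 8 Conclusion

The eigenvalue count of [23] has a geometric meaning without a model. At a single scale, an upper bound on the labels over a level set bounds the distance from that set to a polyhedron of the corresponding dimension. For $m\ne1$ and $m<d$, the worst case is exactly $\sigma\sqrt{2h/(1-\theta)}$.

Two questions remain. The first is whether $a_1(U)\le R$ holds for filaments. The second is whether the hypothesis of Theorem 5.1 can be certified in time polynomial in $n$ and $d$.

---

## Appendix A. Proof of Theorem 3.2

If $m\ge d$, take the identity map.

If $m=0$, follow the flow $\dot x=\nabla f$, which preserves $U$. Along it, $\frac d{dt}|\nabla f|\le-\kappa|\nabla f|$. So the remaining length of a trajectory is at most $|\nabla f|/\kappa$, and a trajectory of total length $\ell$ gains at least $\kappa\ell^2/2$ in $f$. This gives $\ell^2\le-2f(x)/\kappa$. The limit is one of finitely many nondegenerate maxima, and is locally constant in $x$. Take it as $\Xi(x)$.

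The rest of the appendix treats $2\le m<d$. Section A.1 is valid for $m=1$ as well.

### A.1 The cost function and a lifting lemma

Fix $0<\kappa'<\kappa$. For small $t>0$, compactness shows that $\nabla^2f$ has at least $d-m$ eigenvalues below $-\kappa'$ on the bounded open set $\Omega=\{f>-h-t\}$. For $t'>0$, define on $\Omega$

$$g=f+t'\log\frac{f+h+t}{h+t},\qquad \mathcal C(x,p)=g(x)+\frac{\kappa'}2|x-p|^2.$$

Then $g\le0$, and $g\to-\infty$ at $\partial\Omega$. As $t'\to0$, $g\to f$ uniformly on $U$. Since $g$ is a concave function of $f$ with derivative at least $1$, the matrix

$$Q(x)=\nabla_x^2\,\mathcal C(x,p)=\nabla^2g(x)+\kappa'I$$

is negative definite on a subspace of dimension $d-m$. It does not depend on $p$.

We call a map *$k$-connected* if all its homotopy fibers are nonempty and $(k-1)$-connected.

**Lemma A.1.** Let $D\subset\Omega$ be open. Let $\psi$ be a Morse function on $D$ with compact superlevel sets and with $0$ as a regular value. Suppose that $\nabla^2\psi\preceq bQ$ for a positive function $b$. Let $E\to M$ be an $m$-connected Hurewicz fibration. Then, for any continuous map $D\to M$, every lift over $\{\psi\ge0\}$ extends to a lift over $D$.

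**Proof.** The critical points of $-\psi$ have index at most $m$. By Morse theory [22, §3], we can choose regular values $0=t_0>t_1>\cdots\to-\infty$ such that $\{\psi\ge t_{i+1}\}$ strongly deformation retracts onto $\{\psi\ge t_i\}$ with finitely many cells of dimension at most $m$ attached.

A lift extends over these cells because the fibers are $(m-1)$-connected. A lift through a Hurewicz fibration also extends from a closed strong deformation retract of a metric space [31]. Induct on $i$. The interiors of the superlevel sets cover $D$, so the resulting lift is continuous. ∎

### A.2 Deleting one simplex

We use two theorems on homotopy limits.

**Cubical Blakers–Massey theorem** ([8]; [13, Theorem 2.3]). Let $Z$ be a subcomplex of each of the CW complexes $Z_1,\dots,Z_n$, with $Z\to Z_i$ being $k_i$-connected. For nonempty $I\subset\{1,\dots,n\}$, let $Z_I$ be the union of the $Z_i$, $i\in I$, glued along $Z$. Then $Z\to\operatorname{holim}_{I\neq\emptyset}Z_I$ is $\big(1+\sum_i(k_i-1)\big)$-connected.

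**Cofinality** ([4, XI.9.2]). Let $\mathcal I\subset\mathcal J$ be finite posets. Suppose that $\{i\in\mathcal I:i\le j\}$ has a greatest element for each $j\in\mathcal J$. Then, for every diagram of spaces on $\mathcal J$, the restriction $\operatorname{holim}_{\mathcal J}\to\operatorname{holim}_{\mathcal I}$ is a weak equivalence.

**Lemma A.2.** Let $Y$ be a finite simplicial complex of dimension $j\ge\max(3,m+1)$, and let $\iota:Y\to\mathbb R^d$ be affine on simplices. Suppose that, for all $x\in\Omega$, the function $\mathcal C(x,\cdot)$ oscillates by at most $\varepsilon$ on the image of each simplex. Let $u:\Omega\to Y$ be continuous, with $\mathcal C(x,\iota u(x))\le a$ for all $x$.

Given a $j$-simplex $e$, form

$$Y'=(Y\setminus\operatorname{int}e)\ \cup\ o*Y^{(j-2)}.$$

Here $o*Y^{(j-2)}$ is the cone over the $(j-2)$-skeleton with a new vertex $o$. Extend $\iota$ affinely, with $\iota(o)\in\iota(e)$. Then there is a continuous $v:\Omega\to Y'$ with $\mathcal C(x,\iota v(x))\le a+6\varepsilon$ for all $x$.

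**Proof.** Let $\mathcal P$ be the poset of subcomplexes $A\subset Y$ that contain $\partial e$. For $A\in\mathcal P$, set

$$F(A)=A\cup o*A^{(j-2)}.$$

**Step 1: the source spaces.** For each simplex $\tau$, choose $p_\tau\in\iota(\tau)$ and put

$$G_\tau(x)=\mathcal C(x,p_\tau)-a-2\varepsilon.$$

Add to $G_e$ an affine function of absolute value less than $\varepsilon/2$ on $\Omega$, to be specified shortly. Every $G_\tau$ has Hessian $Q$, and

$$u(x)\in\tau\ \Longrightarrow\ G_\tau(x)<0,\tag{8}$$

$$G_\tau(x)\le2\varepsilon\ \Longrightarrow\ \mathcal C(x,\cdot)\le a+6\varepsilon\ \text{ on }\iota(\tau).\tag{9}$$

Let $N$ be the number of simplices. Choose $\beta>0$ with $N\exp(-\beta\varepsilon)<1$, and put $z_\tau=\exp(-\beta G_\tau)$. For $A\in\mathcal P$, define the open set

$$X_A=\Big\{x\in\Omega:\sum_{\tau\notin A,\ \tau\neq e}z_\tau(x)<1\Big\}.$$

If $e\in A$, put $X_A'=X_A$. If $e\notin A$, define on $X_A$

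$$\psi_A=\beta G_e+\log\Big(1-\sum_{\tau\notin A,\ \tau\ne e}z_\tau\Big),\qquad X'_A=\{\psi_A\ge0\}=\Big\{\sum_{\tau\notin A}z_\tau\le1\Big\}.$$

Both $X_A$ and $X'_A$ increase with $A$. On $X'_A$ we have $G_\tau\ge0$ for all $\tau\notin A$. Hence $u(X'_A)\subset A$, by (8).

The function $\psi_A$ tends to $-\infty$ at $\partial X_A$, so its superlevel sets are compact. It is a concave, increasing function of the $G_\tau$ that occur in it. Therefore $\nabla^2\psi_A\preceq bQ$, where $b\ge\beta$ is the sum of its partial derivatives in those variables.

By Sard's theorem, we can choose the affine perturbation of $G_e$ so that all the finitely many $\psi_A$ are Morse, with $0$ as a regular value. Lemma A.1 then applies to each pair $(X_A,X_A')$ with $e\notin A$.

**Step 2: the target fibrations.** Let $O$ be the order polytope [30] of weights $\omega=(\omega_\tau)_{\tau\in Y}$ in $[0,1]$ such that $\omega_\tau\ge\omega_{\tau'}$ whenever $\tau\subset\tau'$. The support $\{\tau:\omega_\tau>0\}$ of such a weight is a subcomplex. For $A\in\mathcal P$, set

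$$O_A=\{\omega\in O:\omega=1\text{ on }A\},\qquad O_A^+=\bigcup_{A'\supsetneq A}O_{A'}.$$

Let $E_A$ be the space of continuous maps $\varphi:O_A\to F(Y)$ satisfying

$$\varphi(\omega)\in F(\operatorname{supp}\omega)\quad\text{for all }\omega,$$

with the uniform topology. Define $M_A$ in the same way, with $O_A^+$ in place of $O_A$.

*Claim: if $e\notin A$, the restriction $E_A\to M_A$ is an $m$-connected Hurewicz fibration.*

The polytope $O_A$ is the cone over $O_A^+$ with apex $\mathbf 1_A$, and the support is constant along each open ray. So an element of $E_A$ consists of a point of $F(A)$ and a path in $M_A$ starting from the corresponding constant map. Thus $E_A\to M_A$ is the mapping path fibration of $F(A)\to M_A$.

The set $O_A^+$ is the order complex of $\mathcal J=\{A'\in\mathcal P:A'\supsetneq A\}$, where a chain corresponds to the simplex spanned by its indicator functions. On the interior of that simplex, the support is the largest member of the chain. Hence $M_A=\operatorname{holim}_{\mathcal J}F$.

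Let $\tau_1,\dots,\tau_n$ be the simplices outside $A$ whose boundaries lie in $A$. One of them is $e$. Let $\mathcal I$ consist of the complexes obtained by adding a nonempty set of these simplices to $A$. Each $A'\in\mathcal J$ contains some $\tau_i$, and so contains a greatest member of $\mathcal I$. By cofinality, we may replace $\mathcal J$ by $\mathcal I$.

The spaces $F(A\cup\tau_i)$ meet pairwise in $F(A)$, so the Blakers–Massey theorem applies. There are two kinds of inclusion $F(A)\to F(A\cup\tau_i)$.

- If $\dim\tau_i\le j-2$, it adds $\tau_i$ together with $o*\tau_i$. This is a homotopy equivalence, so $k_i$ can be taken arbitrarily large.
- If $\dim\tau_i\ge j-1$, it attaches one cell, and $k_i=\dim\tau_i-1\ge j-2\ge1$.

All the terms $k_i-1$ are therefore nonnegative, and the term for $e$ is $j-2$. So $F(A)\to M_A$ is $(j-1)$-connected. Since $j-1\ge m$, the claim follows. This is the only place where $j\ge3$ is needed.

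**Step 3: compatible lifts.** By descending induction on $A$, we construct continuous maps $\Psi_A:X_A\to E_A$ with two properties.

- (a) For $A\subset A'$ and $x\in X_A$, the restriction of $\Psi_A(x)$ to $O_{A'}$ is $\Psi_{A'}(x)$.
- (b) For $x\in X'_A$, the map $\Psi_A(x)$ is constant with value $u(x)$.

If $e\in A$, then (b) defines $\Psi_A$, and (a) holds.

Suppose $e\notin A$. For $x\in X_A$, the maps $\Psi_{A'}(x)$ with $A'\supsetneq A$ agree on the overlaps $O_{A'}\cap O_{A''}=O_{A'\cup A''}$. They define a continuous map $X_A\to M_A$. Over $X'_A$, the constants $u(x)$ lift this map to $E_A$. By Steps 1 and 2 and Lemma A.1, the lift extends over $X_A$. This extension is $\Psi_A$.

**Step 4: evaluation.** Let $\chi:\mathbb R\to[0,1]$ be continuous, equal to $1$ on $(-\infty,\varepsilon]$ and to $0$ on $[2\varepsilon,\infty)$. Define a continuous map $\omega:\Omega\to O$ by $\omega_e=0$, by $\omega_\tau=1$ for $\tau\in\partial e$, and by

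$$\omega_\tau(x)=\max_{\tau'\supseteq\tau}\chi(G_{\tau'}(x))\quad\text{for all other }\tau.$$

For $A\in\mathcal P$ with $e\notin A$, consider the relatively closed subset of $\Omega$

$$K_A=\{x:\ \omega(x)\in O_A,\ \ G_\tau(x)\ge\varepsilon\text{ for all }\tau\notin A,\ \tau\ne e\}.$$

The choice of $\beta$ gives $K_A\subset X_A$. These sets cover $\Omega$, because $x\in K_A$ for $A=\{\tau:\omega_\tau(x)=1\}$. On $K_A$, put

$$v(x)=\Psi_A(x)(\omega(x)).$$

On $K_A\cap K_{A'}$, both definitions equal $\Psi_{A\cup A'}(x)(\omega(x))$ by (a). So $v$ is well defined and continuous, and $v(x)\in F(\operatorname{supp}\omega(x))\subset Y'$.

It remains to bound the cost at $x\in K_A$. If $G_e(x)\ge\varepsilon$, then $x\in X'_A$ and $v(x)=u(x)$. Otherwise, every simplex of $\operatorname{supp}\omega(x)$ is a face of some $\tau'$ with $G_{\tau'}(x)\le2\varepsilon$, and $e$ is itself such a $\tau'$. By (9), $\mathcal C(x,\cdot)\le a+6\varepsilon$ on the images of these simplices and at $\iota(o)$. Since $\mathcal C(x,\cdot)$ is convex, the same bound holds on the cones, and hence at $\iota v(x)$. ∎

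### A.3 Descent in dimension

Let $(P_j)$ be the following statement: for every $\varepsilon>0$ there is a continuous map $\Xi$ from $\Omega$ into a compact polyhedron of dimension at most $j$ in $\mathbb R^d$, with $\mathcal C(x,\Xi(x))\le\varepsilon$ for all $x$. The identity proves $(P_d)$, because $g\le0$.

Assume $(P_j)$ with $j\ge m+1\ge3$, and fix such a map. Triangulate its target $Y_0$ with mesh at most $\eta$. For each $j$-simplex $\Delta$ of $Y_0$ in turn, subdivide the current complex finely and apply Lemma A.2 to one small $j$-simplex inside $\Delta$. The number of steps is fixed before these subdivisions are chosen. So we can keep the total increase in cost below $\varepsilon$.

We obtain a map $v:\Omega\to Y$ of cost at most $2\varepsilon$. The complex $Y$ consists of a subcomplex $Y_0^-$, which is $Y_0$ with a hole in every $j$-simplex, and of further simplices of dimension at most $j-1$.

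Radial projection from the holes gives a map $\pi:Y_0^-\to Y_0^{(j-1)}$. It is Lipschitz on simplices and satisfies $|\pi-\iota|\le\eta$. Extend $\pi-\iota$ over the remaining simplices by coning, with value $0$ at their barycenters. This gives a map $\iota':Y\to\mathbb R^d$, Lipschitz on simplices, with $|\iota'-\iota|\le\eta$ and $\iota'=\pi$ on $Y_0^-$.

The compact set $\iota'(Y)$ has zero $j$-dimensional measure. By Lemma 2.3, a further displacement of at most $\eta$ takes it into a polyhedron of dimension at most $j-1$. All points involved lie within $2\eta$ of the convex hull of $Y_0$. So the last two moves add $O(\eta)$ to the cost, and choosing $\eta$ small proves $(P_{j-1})$.

Thus $(P_m)$ holds. On $U$ it gives $\frac{\kappa'}2|\Xi(x)-x|^2\le\varepsilon-g(x)$. Taking $\kappa'$ close to $\kappa$, and $t'$ and $\varepsilon$ small, proves the theorem. ∎

## Appendix B. Proof of Theorem 4.1

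We may assume $d\ge2$.

**Step 1: an extension property.** *Let $F\subset U$ be compact, and let $u$ be a continuous map from $F$ to a finite connected graph $\Gamma$. There is a continuous $v:U\to\Gamma$ that agrees with $u$ at every $x\in U$ with $\operatorname{dist}(x,U\setminus F)\ge2R$.*

We may assume $\emptyset\ne F\ne U$. Put $\delta=\operatorname{dist}(\cdot,U\setminus F)$. A finite graph is an absolute neighborhood retract, so $u$ extends to a neighborhood $F'$ of $F$ in $\mathbb R^d$.

In Section A.1 take $\kappa'=3\kappa/4$. The compact sets $\{f\ge-h-t,\ \delta\ge R/2\}$ decrease to a subset of $F$ as $t\downarrow0$. Choose $t$ so small that this set lies in $F'$. Then choose $t'$ so that $g\ge f-h/4$ on $U$.

The function $\delta^2-|x|^2$ is concave. Mollifying $\delta^2$ and adding a generic small affine function therefore gives a function $\psi$ on $\Omega$ that satisfies the hypotheses of Lemma A.1, with

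$$\big|\psi-(g+\kappa'\delta^2/2-h)\big|\le h/4.$$

Where $\delta<R/2$, we have $\psi<0$. Where $x\in U$ and $\delta\ge2R$, we have $\psi\ge-\frac54h+3h-h-\frac14h>0$. So $\{\psi\ge0\}$ lies in $F'$ and contains the required points. Apply Lemma A.1 to the $1$-connected map from $\Gamma$ to a point.

**Step 2: a covering.** Put $b=2R(d+1)$ and $\ell=2b(d+1)$. For $i=0,\dots,d$, consider the family of cubes

$$\ell z+\frac{i\ell}{d+1}(1,\dots,1)+[b,\ell-b]^d,\qquad z\in\mathbb Z^d.$$

Each coordinate of a point excludes it from at most one family, so the $d+1$ families cover $\mathbb R^d$. Distinct cubes in one family are at distance at least $2b$.

Put $r_i=2R(d-i)$. Let $F_i$ be the set of points of $U$ at distance at most $r_i$ from the families $0,\dots,i$. Thus $F_{-1}=\emptyset$ and $F_d=U$.

**Step 3: induction.** We construct continuous maps $u_i$ from $F_i$ into the $1$-skeleton of the grid $\ell\mathbb Z^d$, with $\|u_i(x)-x\|_\infty\le2(i+1)\ell$.

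For a cube $P$ of family $i$, let $P^+$ and $P^{++}$ be its closed neighborhoods of radii $r_i$ and $r_i+2R$. The sets $P^+$ are disjoint, and each $P^{++}$ lies in a cube of side $\ell$. Enlarge that cube by $2i\ell$ on every side, and then to the smallest grid box containing it. The $1$-skeleton $\Gamma_P$ of this box is connected and contains $u_{i-1}(F_{i-1}\cap P^{++})$. Each of its points is within $2(i+1)\ell$, in the supremum norm, of each point of $P^+$.

Apply Step 1 with $F=F_{i-1}\cap P^{++}$ to obtain $v_P:U\to\Gamma_P$. Let $F^-$ be the part of $U$ at distance at most $r_i$ from the earlier families. If $x\in F^-\cap P^+$, then every point of $U$ within $2R$ of $x$ lies in $F$, so $v_P(x)=u_{i-1}(x)$. We may therefore define $u_i$ as $u_{i-1}$ on $F^-$ and as $v_P$ on each $U\cap P^+$.

The Euclidean displacement of $u_d$ is at most $2(d+1)\ell\sqrt d\le8(d+1)^{7/2}R$. ∎

## Appendix C. Proof of Theorem 5.1

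Rescale so that $\sigma=1$, and put $\kappa=1-\theta$. Since $\nabla^2f\succeq-I$, for all $x$ and $v$ we have

$$f(\mu(x)+v)\ge f(x)+\tfrac12|\mu(x)-x|^2-\tfrac12|v|^2.\tag{10}$$

For $v=0$ this is the familiar ascent property of the mean shift [6].

We use the following result. The content $\mathrm{HC}_n$ of a set is the infimum of $\sum r_i^n$ over its covers by balls of radii $r_i$.

**Nabutovsky's theorem** ([24, Theorem 1.4]). Let $W$ be a compact metric space in which every ball of radius $s$ has $\mathrm{HC}_n<(s/4n)^n$. Then $W$ has a continuous map to a polyhedron of dimension at most $n-1$, each fiber of which lies in a ball of radius $s$.

**Step 1: the covariance varies slowly.** Let $x_0\in U$. By (10), $|\nabla f(x_0)|\le\sqrt{2h}$. Hence $f\ge-3h$ on $\overline B(x_0,1)$.

Fix $x$ in this ball, and let $Y$ have the weighted law at $x$. For a unit vector $a$,

$$\mathbb E\,e^{t\,a\cdot(Y-x)}=e^{t^2/2}\,\frac{L(x+ta)}{L(x)}\le e^{3h+t^2/2}.$$

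Also $|\mu(x)-x|\le\sqrt{6h}$. So $Y_a=a\cdot(Y-\mu(x))$ satisfies $\|Y_a\|_6=O(\sqrt h)$ and $\mathbb P(|Y_a|>6\sqrt h)\le2e^{-3h}$.

The derivative of $a^\top Sa$ in a unit direction $b$ is $\mathbb E[Y_a^2Y_b]$. Split according to whether $|Y_b|\le6\sqrt h$, and use Hölder's inequality:

$$|\mathbb E[Y_a^2Y_b]|\le6\sqrt h\;a^\top Sa+O(h^{3/2}e^{-3h/2})\le C_1\sqrt h\;a^\top(I+S)a,$$

where $C_1$ is absolute. Put $S_0=S(x_0)$ and $\varepsilon=C_1r\sqrt h$. Integration along segments gives

$$e^{-\varepsilon}(I+S_0)\preceq I+S(x)\preceq e^{\varepsilon}(I+S_0)\qquad(|x-x_0|\le r).\tag{11}$$

Set $\gamma=\kappa/(2(m+1))$. We choose $c_0$ so that $r\le1$ and $\varepsilon\le\gamma/40$.

**Step 2: squeezing.** Suppose also that $m_\theta(x_0)\le m$. Divide $(\theta,\theta+\kappa/2]$ into $m+1$ intervals of length $\gamma$. One of them, say $(a,b]$, contains no eigenvalue of $S_0$. Let $T$ be the sum of the eigenspaces with eigenvalues above $b$, and let $N=T^\perp$. Then $\dim T\le m$. Write $\|\Delta\|=\max(|\Delta_T|,|\Delta_N|)$.

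For $x,x'\in\overline B(x_0,r)$, put $\Delta=x-x'$ and $\Delta'=\mu(x)-\mu(x')$. Then $\Delta'=\bar S\Delta$, where $\bar S$ is the average of $S$ on the segment. By (11), $(I+\bar S)^{-1}$ and $(I+S_0)^{-1}$ differ by at most $2\varepsilon$ in operator norm. Hence

$$\Delta=(I+S_0)^{-1}(\Delta+\Delta')+\xi,\qquad|\xi|\le3\varepsilon(\|\Delta\|+\|\Delta'\|).$$

Equivalently, $\Delta'=S_0\Delta-(I+S_0)\xi$. Take components in $N$ and $T$, and invert $S_0$ on $T$:

$$|\Delta'_N|\le a|\Delta_N|+2|\xi|,\qquad b|\Delta_T|\le|\Delta'_T|+2|\xi|.$$

Suppose that $|\Delta'_T|\le|\Delta'_N|$. The first inequality gives $\|\Delta'\|\le2\|\Delta\|$, so $|\xi|\le9\varepsilon\|\Delta\|$. It follows that

$$|\Delta'_N|\le(a+18\varepsilon)\|\Delta\|,\qquad b|\Delta_T|\le(a+36\varepsilon)\|\Delta\|.$$

Since $a+36\varepsilon<b\le1-\kappa/2$, we conclude that $|\Delta_T|\le|\Delta_N|$ and $|\Delta'_N|\le(1-\kappa/2)|\Delta_N|$.

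Now take two mean shift orbits that stay in $\overline B(x_0,r)$ for $k$ steps and end at $y$ and $y'$. If $|(y-y')_T|\le|(y-y')_N|$, the last conclusion can be iterated backwards along the orbits. In either case,

$$|y-y'|\le2|(y-y')_T|+2re^{-\kappa k/2}.\tag{12}$$

**Step 3: slow orbits end in a thin set.** Set

$$\delta=\frac{r^2}{16k},\qquad s=\sqrt{\delta/32},\qquad t=s\,\big(72(m+1)\big)^{-(m+1)}.$$

If the absolute constant $C$ in the definition of $k$ is large enough, then $re^{-\kappa k/2}\le t$. Writing $\mu^i$ for the iterates of $\mu$, define

$$\mathcal E(x)=\sum_{i<k}|\mu^{i+1}(x)-\mu^i(x)|^2,\qquad Z=\{x\in U:\mathcal E(x)\le\delta\},\qquad W=\mu^k(Z).$$

Both sets are compact. The first $k$ steps of an orbit from $Z$ have total length at most $\sqrt{k\delta}=r/4$.

Fix $y_0=\mu^k(x_0)$ with $x_0\in Z$. By hypothesis, $m_\theta(x_0)\le m$. Every orbit from $Z$ that ends in $\overline B(y_0,s)$ stays in $\overline B(x_0,r)$. So (12) holds on $W\cap\overline B(y_0,s)$.

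Cover the projection of this set onto $T$ by at most $(3s/t)^m$ balls of radius $t$. By (12), the preimage of each has diameter at most $6t$. Thus

$$\mathrm{HC}_{m+1}\big(W\cap\overline B(y_0,s)\big)\le(3s/t)^m(6t)^{m+1}=\frac13\Big(\frac s{4(m+1)}\Big)^{m+1}.$$

Nabutovsky's theorem applies. Pull back the open stars of a fine triangulation of its target, and enlarge them to open subsets of $\mathbb R^d$ with the same traces on $W$. This gives finitely many open sets $O_i$ of diameter at most $4s$ that cover $W$, with each point of $W$ in at most $m+1$ of them.

Choose points $p_i\in O_i$ and smooth functions $\phi_i\ge0$ supported in $O_i$, with $\sum\phi_i\le1$ everywhere and equality on $W$. The smooth map

$$\rho(y)=y+\sum_i\phi_i(y)(p_i-y)$$

moves every point by at most $4s$. It sends $W$ into a compact polyhedron $P$ of dimension at most $m$.

**Step 4: iteration.** Put $\Theta=\rho\circ\mu^k$. By (10), for every $x\in\mathbb R^d$,

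$$f(\Theta x)\ge f(x)+\mathcal E(x)/2-\delta/4.\tag{13}$$

Let $J=\lfloor4h/\delta\rfloor+1\le5h/\delta$. For $x\in U$, write $x_i=\Theta^ix$.

If none of $x_0,\dots,x_{J-1}$ lay in $Z$, then by (13) they would all remain in $U$, and $f$ would increase by more than $h$. This is impossible. So some $x_{i+1}$ with $i<J$ lies in $P$, and

$$\Theta^J(U)\subset\bigcup_{i<J}\Theta^i(P).$$

Since $\Theta$ is smooth, this set has zero $(m+1)$-dimensional measure.

Summing (13) gives $\sum_{i<J}\mathcal E(x_i)\le2h+J\delta/2\le5h$. By the Cauchy–Schwarz inequality,

$$|x_J-x|\le\sqrt{5hkJ}+4sJ\le10h\sqrt{k/\delta}=40kh/r.$$

Lemma 2.3, applied to $\Theta^J(U)$, now gives (6). ∎
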